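# Recovering Non-Metered Loads using Coupled Power Flow Relaxations: A Sharp Threshold and Its Removal

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coupled power flow (CPF) problem infers non-metered loads from several snapshots of a grid over which those loads stay fixed. It has been solved through a semidefinite program (SDP) with no recovery guarantee. This work determines how much the snapshots must differ for that SDP to be exact. Near the flat voltage profile, coupling can move the estimate only within an explicit convex body, whose size is proportional to the variation between snapshots. The estimation error is the distance from the truth to this body, up to a higher-order term. Hence there is a sharp threshold below which the SDP fails, even with noiseless data and a nonsingular Jacobian. For radial grids at any loading, exactness is shown to require voltage angle differences to vanish or change sign, and this condition is also sufficient for a family of feeders. Finally, a different SDP, whose dimension is linear in the grid size, is shown to be exact for arbitrarily small variations, with a noise gain of optimal order.

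## I. Introduction

Many buses of a distribution feeder carry no meter, so a single snapshot of data rarely determines the grid state. Bhela, Kekatos, and Veeramachaneni [1] observed that non-metered loads change slowly, while inverters can change quickly. They tied two snapshots together by equating the non-metered injections, gave a disjoint-path criterion for local observability, and proposed an SDP relaxation as a solver. The observability analysis was extended to more snapshots in [2], and the solver in [3].

These works do not establish when the solver returns the true loads. In the tests of [1], its success rate grows with the distance between the snapshots, and failures are attributed to a numerically singular Jacobian. The probes of [3] are accordingly designed to be far apart.

The relaxation comes from [4], [5]. For a single snapshot, it is exact around the flat voltage profile if the Jacobian there is nonsingular [4]. Stronger guarantees hold when all voltage magnitudes and a spanning tree of flows are metered [6], and a general theory propagates exactness from a regular nominal point [7]. None of this applies to CPF: whenever coupling is needed, its Jacobian is singular at the flat profile. Higher-order moment relaxations [9], [10] are available, but we know of no exactness result for them on CPF.

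We ask how much the snapshots must differ for the relaxation to work, and give three answers. Firstly, Section III-B describes the output of the SDP near the flat profile, for radial or meshed grids and any number of snapshots, and derives a sharp threshold. Secondly, Section III-C gives an angle-reversal condition that holds at any loading. Thirdly, Section IV shows that the threshold belongs to this particular relaxation, by constructing one without it. Section V works out an example. Proofs are in the Appendix.

*Notation:* The symbols $(\cdot)^*$ and $(\cdot)^H$ denote conjugation and conjugate transposition, $\operatorname{diag}$ extracts a diagonal, and $\operatorname{avg}$ is the mean over snapshots. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ depend only on the grid, the meter placement, the matrix $\mathbf M_r$ below, and the number of snapshots.

## II. Problem Formulation

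### A. Modeling Preliminaries

Consider a connected single-phase grid without shunts, with buses $0,\dots,N$ and line impedances $z_\ell=r_\ell+jx_\ell$, where $r_\ell,x_\ell>0$. Let $\mathbf Y=\mathbf G+j\mathbf B$ be its admittance matrix. The subscript $r$ on a matrix deletes row and column $0$, and $\mathbf Z:=\mathbf Y_r^{-1}$.

The substation voltage is $V_0=1$, and $V_n=1+u_n$ elsewhere. With $\mathbf U=\mathbf u\mathbf u^H$, the complex injections $\mathbf s$ and the voltage magnitudes are affine in $(\mathbf u,\mathbf U)$:
$$\mathbf s^*=\mathbf Y_r\mathbf u+\operatorname{diag}(\mathbf Y_r\mathbf U),\qquad |V_m|^2=1+2\operatorname{Re}u_m+U_{mm}.\tag{1}$$

As in [1], buses $1,\dots,N$ are split into metered buses $\mathcal M$, buses $\mathcal C$ with known injections, and non-metered buses $\mathcal O$. Over snapshots $t=1,\dots,T$, the CPF equations are
$$s_{n,t}\ \text{given}\ \ (n\in\mathcal M\cup\mathcal C),\qquad |V_{m,t}|^2\ \text{given}\ \ (m\in\mathcal M),\qquad s_{n,t}-s_{n,1}=0\ \ (n\in\mathcal O).\tag{2}$$
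We take $|\mathcal M|<2|\mathcal O|$, so that a single snapshot is underdetermined.

### B. The Coupled Relaxation

The solver of [1] replaces the outer product of each voltage vector by $\mathbf V_t\succeq\mathbf 0$ with $[\mathbf V_t]_{00}=1$. It then minimizes $\sum_t\operatorname{Tr}(\mathbf M\mathbf V_t)$ subject to (2).

We allow any $\mathbf M\succeq\mathbf 0$ whose null space is spanned by a forecast voltage vector $(1,\mathbf 1+\mathbf u^\circ)$. The choices $\mathbf M=-\mathbf B$ in [1] and $\mathbf M=\mathbf G$ in [3] have $\mathbf u^\circ=\mathbf 0$. Since $\mathbf M_r\succ\mathbf 0$, we can measure states with the real inner product $\langle\mathbf a,\mathbf b\rangle:=\operatorname{Re}(\mathbf a^H\mathbf M_r\mathbf b)$.

Changing basis from voltages to $(V_0,\mathbf u)$ turns $\mathbf V_t$ into $\left[\begin{smallmatrix}1&\tilde{\mathbf u}_t^H\\ \tilde{\mathbf u}_t&\tilde{\mathbf U}_t\end{smallmatrix}\right]$, and the SDP into
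$$\min\ \sum_t\Big(\|\tilde{\mathbf u}_t-\mathbf u^\circ\|^2+\operatorname{Tr}(\mathbf M_r\mathbf S_t)\Big)\quad\text{s.t.}\quad(2),\quad\mathbf S_t:=\tilde{\mathbf U}_t-\tilde{\mathbf u}_t\tilde{\mathbf u}_t^H\succeq\mathbf 0.\tag{3}$$
Let $\mathbf u_t$ be the true states. The relaxation is *exact* if $(\mathbf u_t,\mathbf u_t\mathbf u_t^H)_t$ is its unique minimizer. Define
$$\mathbf c:=\operatorname{avg}\mathbf u_t,\qquad\mathbf d_t:=\mathbf u_t-\mathbf c,\qquad\delta:=\max_t\|\mathbf d_t\|,\qquad\varepsilon:=\max\{\|\mathbf u^\circ\|,\|\mathbf u_1\|,\dots,\|\mathbf u_T\|\}.$$
Thus $\varepsilon$ measures loading, and $\delta\le2\varepsilon$ measures variation. The vectors $\tilde{\mathbf c},\tilde{\mathbf d}_t$ are formed in the same way from the $\tilde{\mathbf u}_t$. The prefix $\Delta$ means a tilded quantity minus its true value.

## III. Exactness Analysis

### A. Blind Directions and a Normal Form

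Let $\mathcal W:=\{\mathbf Z\mathbf i:\mathbf i\in\mathbb C^N\text{ is supported on }\mathcal O\}$. To first order, these are the voltage changes that the non-metered loads can cause. Those invisible to the meters form the real subspace
$$\mathcal B:=\{\mathbf h\in\mathcal W:\operatorname{Re}h_m=0\text{ for all }m\in\mathcal M\}.$$
Let $\Pi$ be the orthogonal projection onto $\mathcal B$. Theorems 1 and 3 assume that no meter is redundant in the linearized model.

**Assumption 1.** The map $\mathbf w\mapsto(\operatorname{Re}w_m)_{m\in\mathcal M}$ sends $\mathcal W$ onto $\mathbb R^{\mathcal M}$.

Then $\dim\mathcal B=2|\mathcal O|-|\mathcal M|$. Put $Q(\mathbf U):=\mathbf Z\operatorname{diag}(\mathbf Y_r\mathbf U)$, and define Hermitian matrices $\mathbf K_m$ by $\operatorname{Tr}(\mathbf K_m\mathbf U)=2\operatorname{Re}Q(\mathbf U)_m-U_{mm}$. Equations (1) become
$$\mathbf Z\mathbf s^*=\mathbf u+Q(\mathbf U),\qquad|V_m|^2=1+2\operatorname{Re}(\mathbf Z\mathbf s^*)_m-\operatorname{Tr}(\mathbf K_m\mathbf U).\tag{4}$$
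So $\mathbf K_m$ captures the nonlinear part of reading $m$. Let $\mathcal K$ be the space of tuples $(\mathbf E_1,\dots,\mathbf E_T)$ of matrices in the real span of the $\mathbf K_m$ with $\sum_t\mathbf E_t=\mathbf 0$.

**Lemma 1 (Normal form).** *Under Assumption 1, there is a real-linear map $F$ from Hermitian matrices to $\mathbb C^N$, independent of $T$, with the following property. A change $(\Delta\mathbf u_t,\Delta\mathbf U_t)_t$ preserves the left-hand sides of (2) if and only if, for some $\mathbf h\in\mathcal B$,*
$$\Delta\mathbf u_t=\mathbf h+F(\Delta\mathbf U_t)\quad\text{for all }t,\tag{5a}$$
$$\textstyle\sum_t\operatorname{Tr}(\mathbf E_t\Delta\mathbf U_t)=0\quad\text{for all }(\mathbf E_t)\in\mathcal K.\tag{5b}$$

### B. A Geometric Criterion

Let $\mathcal E:=\{(\mathbf E_t)\in\mathcal K:\mathbf E_t\preceq\mathbf M_r\text{ for all }t\}$. Define the *correction body*
$$\mathcal D:=\big\{\Pi\,\mathbf M_r^{-1}\operatorname{avg}(\mathbf E_t\mathbf d_t):(\mathbf E_t)\in\mathcal E\big\}\subset\mathcal B.\tag{6}$$
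It is compact and convex, contains $\mathbf 0$, and scales linearly with the $\mathbf d_t$.

For $\delta>0$, let $\sigma\delta$ be the radius of the largest ball of $\mathcal B$ centered at $\mathbf 0$ and contained in $\mathcal D$. The number $\sigma$ depends continuously on the pattern of the variation, and does not depend on its amplitude.

**Lemma 2 (Outer radius).** *Every point of $\mathcal D$ has norm at most $\sqrt N\delta$, and at most $\delta$ if $T=2$.*

The next lemma shows that our hypotheses hold in the setting of [1].

**Lemma 3 (Nondegeneracy).** *Let the grid be radial, $T=2$, and $|\mathcal M|=|\mathcal O|$. Suppose that vertex-disjoint paths avoiding the substation join every bus of $\mathcal O$ to a bus of $\mathcal M$ (Criterion 1 of [1]). Then, for almost all impedances, Assumption 1 holds, and $\sigma>0$ for $\mathbf d_1=\mathbf Z\mathbf i$ with almost any $\mathbf i$ supported on $\mathcal M$.*

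By (4), $\mathbf d_1=\frac12\mathbf Z(\mathbf s_1-\mathbf s_2)^*+O(\varepsilon\delta)$. A generic pattern of injection changes at the meters therefore keeps $\sigma$ bounded away from zero for small $\varepsilon$, however small $\delta$ is.

The main result compares (3) with the *uncoupled* relaxation, obtained by deleting the last group of equations in (2).

**Theorem 1.** *Under Assumption 1, there are $\varepsilon_0,C>0$ such that the following holds for $\varepsilon\le\varepsilon_0$. The uncoupled relaxation has a unique minimizer, whose mean state $\hat{\mathbf c}$ satisfies*
$$\mathbf c-\hat{\mathbf c}=\Pi(\mathbf c-\mathbf u^\circ)+O(\varepsilon^2).\tag{7}$$
*Every minimizer of (3) satisfies:*

*(a)* $\operatorname{dist}(\tilde{\mathbf c},\ \hat{\mathbf c}+\mathcal D)\le C\varepsilon\delta$;

*(b)* $\big|\,\|\tilde{\mathbf c}-\mathbf c\|-\operatorname{dist}(\mathbf c,\ \hat{\mathbf c}+\mathcal D)\,\big|\le C\varepsilon\delta$;

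*(c)* $\|\Delta\mathbf d_t\|+\operatorname{Tr}(\mathbf M_r\mathbf S_t)\le C\delta\|\tilde{\mathbf c}-\mathbf c\|$, *and the load error obeys* $\|\mathbf Z\Delta\mathbf s^*\|=(1+O(\varepsilon))\|\tilde{\mathbf c}-\mathbf c\|$.

*Moreover, (3) is exact if $\mathcal D$ contains the ball of $\mathcal B$ with center $\Pi(\mathbf c-\hat{\mathbf c})$ and radius $C\varepsilon\delta$.*

In words, coupling corrects the uncoupled estimate as far as $\mathcal D$ allows, and no further. With two snapshots, it reduces the error by at most $(1+C\varepsilon)\delta$.

The cause is that $\mathbf S_t$ acts as a fictitious loss. Moving the loads along a blind direction can lower the cost while disturbing the readings only slightly. When $\delta$ is small, it is cheaper to explain the disturbance by fictitious losses than to return the true loads. By (c), the wrong minimizer is then nearly rank-one, so a small second eigenvalue is no evidence of success.

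Scaling all injections down yields a sharp threshold.

**Corollary 1 (Threshold).** *Let Assumption 1 hold and $\mathbf u^\circ=\mathbf 0$. Fix $\mathbf c^0$, $\beta>0$, and a zero-mean pattern $(\mathbf d_t^0)$ with body $\mathcal D^0$ and $\sigma>0$. Put*
$$\beta^\star:=\min\{b\ge0:\Pi\mathbf c^0\in b\,\mathcal D^0\}.$$
*Suppose that the true states are $\mathbf u_t=\lambda(\mathbf c^0+\beta\mathbf d^0_t)+O(\lambda^2)$. For all sufficiently small $\lambda>0$, the relaxation is exact if $\beta>\beta^\star$ and inexact if $\beta<\beta^\star$. Furthermore, $\|\tilde{\mathbf c}-\mathbf c\|/\lambda\to\operatorname{dist}(\Pi\mathbf c^0,\beta\mathcal D^0)$ as $\lambda\to0$.*

**Corollary 2 (More snapshots do not remove the threshold).** *Under Assumption 1, there are $\varepsilon_1,C_1>0$ independent of $T$ such that, for $\varepsilon\le\varepsilon_1$, exactness implies $\|\mathbf c-\hat{\mathbf c}\|\le C_1\delta$.*

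On a radial grid the threshold is explicit. For the line $\ell$ from bus $n$ to its parent $\pi$, set
$$i_\ell(\mathbf u):=\frac{u_n-u_\pi}{z_\ell},\qquad\kappa_{m\ell}:=\operatorname{Re}\big[z_\ell^*(Z_{m\pi}+Z_{mn})\big],$$
with $u_0=Z_{m0}=0$. The Appendix verifies that
$$\mathbf u^H\mathbf K_m\mathbf u=\sum_\ell\kappa_{m\ell}|i_\ell(\mathbf u)|^2.\tag{8}$$
For $\mathbf M=-\mathbf B$ we also have $\|\mathbf u\|^2=\sum_\ell x_\ell|i_\ell(\mathbf u)|^2$. The matrix inequalities in $\mathcal E$ thus split by line, and $\mathcal D$ is a polytope. For $T=2$,
$$\beta^\star=\min_{\boldsymbol\nu\in\mathbb R^{\mathcal M}}\max_\ell\frac{|\sum_m\nu_m\kappa_{m\ell}|}{x_\ell}\quad\text{s.t.}\quad\sum_m\nu_m\operatorname{Re}(\mathbf h^H\mathbf K_m\mathbf d_1^0)=\langle\mathbf h,\mathbf c^0\rangle\ \ \text{for all }\mathbf h\in\mathcal B.\tag{9}$$
If $|\mathcal M|=|\mathcal O|$, the constraints form a nonsingular square system, so one linear solve gives $\beta^\star$.

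### C. Angle Reversal at Any Loading

The next result needs neither light loading nor Assumption 1. Let the grid be radial with nonzero voltages, and let $\mathbf M$ be its Laplacian with positive line weights, as $-\mathbf B$ and $\mathbf G$ are. Write $\theta^t_{mn}:=\arg(V_{m,t}V_{n,t}^*)$.

Call the grid a *comb* if $\mathcal O\cup\{0\}$ induces a subtree, called the backbone, and the only other buses are metered leaves, one attached to each bus of $\mathcal O$. A comb has the disjoint paths required in [1].

**Theorem 2.**

*(a) Let $n_0,\dots,n_k$ be a path between two distinct buses of $\mathcal O\cup\{0\}$ whose lines share one ratio $r_\ell/x_\ell$. If $\sin\theta^t_{n_{i-1}n_i}>0$ for all $i$ and $t$, then (3) is not exact.*

*(b) On a comb, fix the backbone weights and true states with $|\theta^t_{mn}|<\pi/2$. For all sufficiently large weights on the leaf lines, (3) is exact if and only if*
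$$\min_t\theta^t_{mn}\le0\le\max_t\theta^t_{mn}\quad\text{on every backbone line }(m,n).$$

For a single line, the ratio condition in (a) is vacuous. Hence, for arbitrary impedances, the angle between two adjacent non-metered buses must vanish or change sign.

If $P+jQ$ is the power sent from $m$ to $n$, then $\sin\theta_{mn}$ has the sign of $x_\ell P-r_\ell Q$. So the relaxation is never exact on a feeder with uniform $r/x$ whose lines always carry active power downstream with $Q/P<x/r$. This contrasts with optimal power flow, where limited reverse flow is what guarantees exactness [8].

**Remark 1.** By convexity, inequalities that the truth satisfies strictly, such as the load sign constraints of [1], cannot restore exactness. Neither can the penalized estimators of [1], [3], since they reduce to (3) on points with zero residual. Phasor data and the zero-injection equalities of [3] are not covered here.

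## IV. Solving CPF Below the Threshold

The relaxation (3) loses the fact that the difference of two snapshots' quadratic terms is small when the states are close. The following relaxation keeps it.

Let $\mathbf a$ list the real and imaginary parts of $\mathbf c,\mathbf d_1,\dots,\mathbf d_{T-1}$, and suppose that a bound $|a_i|\le\rho$ is known. Call $(i,j)$ a *local pair* if $a_i$ and $a_j$ belong to equal or adjacent buses, allowing $i=j$. For each local pair let $b_{ij}=b_{ji}:=a_ia_j$, and put $\boldsymbol\xi:=(1,\mathbf a,\mathbf b)$.

By (1), the real form of (2) is $\mathbf A\boldsymbol\xi=\mathbf 0$, where the data enter only the first column of $\mathbf A$. Replace $\boldsymbol\xi\boldsymbol\xi^\top$ by a matrix $\mathbf X$, and write $\mathbf X[p,q]$ for its $2\times2$ principal submatrix on entries $p,q$ of $\boldsymbol\xi$. Consider
$$\min_{\mathbf X\succeq\mathbf 0}\ \operatorname{Tr}(\mathbf A\mathbf X\mathbf A^\top)\quad\text{s.t.}\quad X_{11}=1,\quad\mathbf X[a_i,b_{ij}]\preceq\rho^2\,\mathbf X[1,a_j]\ \text{ for all ordered local pairs}.\tag{10}$$
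The estimate is read from the first column of $\mathbf X$. For fixed $T$, the dimension of $\mathbf X$ is linear in the number of lines.

The $2\times2$ constraints are valid because $\rho^2-a_i^2\ge0$. They are a small part of the second-order moment relaxation [9], [10]. The analysis follows the known principle of turning a low-degree proof of identifiability into a guarantee for an SDP [11].

Here we allow measurement noise and drift of the non-metered loads. Their total size is the residual $\eta:=\|\mathbf A\boldsymbol\xi\|_2$ at the true states.

**Theorem 3.** *Under Assumption 1, there are $c_0,C>0$ such that the following holds whenever $\delta>0$ and $\rho\le c_0\sigma$.*

*(a) If $\eta=0$, then $\boldsymbol\xi\boldsymbol\xi^\top$ is the unique minimizer of (10). In general, every minimizer estimates the states with error at most $C\eta/(\sigma\delta)$.*

*(b) The smallest singular value of the Jacobian of (2) at the true states lies between $\sigma\delta/C$ and $C\sigma\delta$.*

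The hypothesis places no lower bound on $\delta$. By (b), the noise gain in (a) has the same order as the conditioning of the equations themselves.

Theorem 3 applies to the states of Corollary 1 for small $\lambda$. For $0<\beta<\beta^\star$, the CPF equations therefore have a unique and regular solution in the box $|a_i|\le\rho$, and (3) misses it.

## V. A Three-Bus Example

Take the feeder $0$–$1$–$2$ with two equal impedances $z=r+jx$. Let $\mathcal O=\{1\}$, $\mathcal M=\{2\}$, $T=2$, and $\mathbf M=-\mathbf B$. Then $\mathcal B$ is spanned by $(j,j)$, while $\kappa_{2,1}=|z|^2$ and $\kappa_{2,2}=3|z|^2$.

Let the voltage angles at bus 1 in the two snapshots be $\lambda\theta+O(\lambda^2)$ and $\lambda\theta'+O(\lambda^2)$, with $\theta\ne\theta'$. Take $\beta=1$. The constraint in (9) reads $\nu|z|^2(\theta-\theta')=x(\theta+\theta')$, so
$$\beta^\star=\frac{3\,|\theta+\theta'|}{|\theta-\theta'|}.$$
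For small $\lambda$, the relaxation (3) is thus exact when
$$-2<\theta'/\theta<-\tfrac12,$$
and inexact when the ratio lies outside the closed interval. The angle must reverse, and its size must be preserved within a factor of two. With the first snapshot fixed, even too strong a probe fails. By contrast, (10) is exact for small $\lambda$ whenever $\theta\ne\theta'$.

## VI. Conclusions

Near the flat profile, the standard CPF relaxation recovers the non-metered loads only when the variation between snapshots is at least comparable to the error made without coupling. The threshold is explicit, and a relaxation of the same order of dimension removes it. Theorems 1 and 3 are local, their constants have not been evaluated for benchmark feeders, and no numerical tests are reported. Explicit constants, phasor data, and multi-phase grids remain open.

## Appendix

In all proofs except those of (8), Lemma 3 and Theorem 2, we use the coordinates $\mathbf M_r^{1/2}\mathbf u$ once Lemma 1 is established. This preserves the form of (3), (5) and (6), and makes $\mathbf M_r=\mathbf I$.

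**Proof of Lemma 1.** Put $\mathbf w_t:=\Delta\mathbf u_t+Q(\Delta\mathbf U_t)$ and $k(\mathbf U):=(\operatorname{Tr}\mathbf K_m\mathbf U)_{m\in\mathcal M}$. By (4), the left-hand sides of (2) are preserved exactly when three conditions hold: $\mathbf w_t\in\mathcal W$; $2\operatorname{Re}(\mathbf w_t)_{\mathcal M}=k(\Delta\mathbf U_t)$; and $\mathbf w_t$ is independent of $t$.

By Assumption 1, the map $\mathbf w\mapsto2\operatorname{Re}\mathbf w_{\mathcal M}$ has a linear right inverse $R$ with values in $\mathcal W$. The first two conditions say that $\mathbf h_t:=\mathbf w_t-Rk(\Delta\mathbf U_t)$ lies in $\mathcal B$. Given these, the third says that $k(\Delta\mathbf U_t)$ and $\mathbf h_t$ are independent of $t$. This is (5) with $F:=Rk-Q$. ∎

**Proof of Lemma 2.** For $T=2$, membership in $\mathcal E$ gives $-\mathbf I\preceq\mathbf E_t\preceq\mathbf I$, and the claim follows. In general, the matrices $\mathbf P_t:=\mathbf I-\mathbf E_t\succeq\mathbf 0$ average to $\mathbf I$. Since $\operatorname{avg}\mathbf d_t=\mathbf 0$, Cauchy–Schwarz gives, for any unit vector $\mathbf h$,
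$$|\operatorname{avg}\langle\mathbf h,\mathbf E_t\mathbf d_t\rangle|^2=|\operatorname{avg}\langle\mathbf h,\mathbf P_t\mathbf d_t\rangle|^2\le\operatorname{avg}(\mathbf h^H\mathbf P_t\mathbf h)\operatorname{avg}(\mathbf d_t^H\mathbf P_t\mathbf d_t)\le N\delta^2.\qquad∎$$

**Proof of (8).** Write $i_\ell=i_\ell(\mathbf u)$. Summation by parts gives
$$Q(\mathbf u\mathbf u^H)_m=\sum_\ell i_\ell(Z_{mn}u_n^*-Z_{m\pi}u_\pi^*)=\tfrac12\sum_\ell\Big[(Z_{mn}+Z_{m\pi})z_\ell^*|i_\ell|^2+(Z_{mn}-Z_{m\pi})\,i_\ell\,(u_n+u_\pi)^*\Big].$$
The difference $Z_{mn}-Z_{m\pi}$ equals $z_\ell$ on the path from $0$ to $m$, and vanishes elsewhere. On that path, the second term in the bracket has real part $|u_n|^2-|u_\pi|^2$. These terms telescope to $|u_m|^2$, which proves (8). ∎

**Proof of Lemma 3.** Write $\mathbf h=\mathbf Z\boldsymbol\iota$ with $\boldsymbol\iota\in\mathbb C^{\mathcal O}$. Consider the real-linear map between spaces of equal dimension
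$$\Lambda:\ \boldsymbol\iota\mapsto\Big(\operatorname{Re}h_m,\ \ \sum_\ell\kappa_{m\ell}\operatorname{Re}\big[i_\ell(\mathbf h)^*i_\ell(\mathbf d_1)\big]\Big)_{m\in\mathcal M}.$$
If $\Lambda$ is invertible, then Assumption 1 holds. Moreover, by (8), no nonzero $\mathbf h\in\mathcal B$ has $\operatorname{Re}(\mathbf h^H\mathbf K_m\mathbf d_1)=0$ for all $m$, which means $\sigma>0$.

Line currents are sums of downstream injections. Hence $\det\Lambda$ is a polynomial in the real and imaginary parts of the impedances and of $\mathbf i$. It suffices to find one point, not necessarily physical, where it is nonzero.

Let path $k$ join $o_k$ to $m_k$, and let $\ell_k$ be the line from its topmost bus to that bus's parent. Set $z_{\ell_k}=1$ and all other impedances to zero. Deleting the lines $\ell_k$ leaves one region containing the substation and one region containing each path.

Let $\Gamma_{kl}=1$ if $\ell_l$ lies between the substation and region $k$, and $\Gamma_{kl}=0$ otherwise. With ancestors listed first, $\boldsymbol\Gamma$ is unit triangular. The currents on the lines $\ell_k$ are $\mathbf f=\boldsymbol\Gamma^\top\boldsymbol\iota$ for $\mathbf h$, and $\boldsymbol\Gamma^\top\mathbf i$ for $\mathbf d_1$. Choose $\mathbf i$ so that the latter all equal $j$. Then
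$$\Lambda\boldsymbol\iota=(\boldsymbol\Gamma\operatorname{Re}\mathbf f,\ \boldsymbol\kappa\operatorname{Im}\mathbf f),\qquad\boldsymbol\kappa:=(\kappa_{m_k\ell_l})_{k,l}.$$

It remains to show that $\boldsymbol\kappa$ is invertible. Suppose $\boldsymbol\nu^\top\boldsymbol\kappa=\mathbf 0$. The function $\phi_n:=\sum_k\nu_kZ_{m_kn}$ is constant on each region and zero on that of the substation. Its values at the two ends of each $\ell_l$ sum to zero, so $\phi\equiv0$ by descent from the substation. Its values at the meters are $\boldsymbol\Gamma\boldsymbol\Gamma^\top\boldsymbol\nu$, whence $\boldsymbol\nu=\mathbf 0$. ∎

**Proof of Theorem 1.** Throughout, $\varepsilon$ is small enough to absorb terms carrying a factor $C\varepsilon$.

*Step 1: optimality conditions.* By Lemma 1, (3) is a convex program in $\mathbf h\in\mathcal B$ and matrices $\Delta\mathbf U_t$ satisfying (5b). Its sublevel sets are compact, so minimizers exist. Comparing costs with the truth gives $\tilde{\mathbf u}_t=O(\varepsilon)$ at any minimizer.

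The choice $\mathbf h=\mathbf 0$, $\Delta\mathbf U_t=\tau\mathbf I$ gives $\mathbf S_t=\tau(\mathbf I+O(\varepsilon+\tau))\succ\mathbf 0$ for small $\tau>0$. Slater's condition therefore holds. Up to a constant, the Lagrangian is
$$\sum_t\Big[\operatorname{Tr}\tilde{\mathbf U}_t-2\langle\mathbf u^\circ,\tilde{\mathbf u}_t\rangle-\operatorname{Tr}(\mathbf H_t\mathbf S_t)\Big].$$
Let $F^\dagger$ be the adjoint of $F$. Every minimizer has multipliers $\mathbf H_t\succeq\mathbf 0$ and $(\mathbf E^0_t)\in\mathcal K$ such that
$$\mathbf H_t=\mathbf I-\mathbf E^0_t+2F^\dagger(\mathbf H_t\tilde{\mathbf u}_t-\mathbf u^\circ),\qquad\Pi\bar{\mathbf g}=\Pi\mathbf u^\circ,\qquad\operatorname{Tr}(\mathbf H_t\mathbf S_t)=0,\tag{11}$$
where $\bar{\mathbf g}:=\operatorname{avg}(\mathbf H_t\tilde{\mathbf u}_t)$. Averaging the first equation gives
$$\bar{\mathbf H}:=\operatorname{avg}\mathbf H_t=\mathbf I+2F^\dagger(\bar{\mathbf g}-\mathbf u^\circ).\tag{12}$$
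Since $\mathbf H_t\succeq\mathbf 0$, we get $\operatorname{Tr}\bar{\mathbf H}\le N+C\varepsilon(1+\operatorname{Tr}\bar{\mathbf H})$. So $\mathbf H_t=O(1)$, and then $\mathbf E_t^0=O(1)$ and $\mathbf E^0_t\preceq(1+C\varepsilon)\mathbf I$. Dividing by $1+C\varepsilon$ yields $(\mathbf E_t)\in\mathcal E$ with
$$\mathbf H_t=\mathbf I-\mathbf E_t+O(\varepsilon).\tag{13}$$
Put $\mathbf z:=\Pi\operatorname{avg}(\mathbf E_t\mathbf d_t)\in\mathcal D$.

*Step 2: fictitious losses are small.* Let $e_c:=\|\Delta\mathbf c\|=O(\varepsilon)$, $e_d:=\max_t\|\Delta\mathbf d_t\|$, and $\gamma:=\sum_t\operatorname{Tr}\mathbf S_t$. Expanding the outer products gives
$$\Delta\mathbf U_t=\mathbf S_t+(\tilde{\mathbf c}\tilde{\mathbf c}^H-\mathbf c\mathbf c^H)+\Delta\mathbf c\,\mathbf d_t^H+\mathbf d_t\Delta\mathbf c^H+O(\varepsilon e_d).\tag{14}$$
Subtracting from (5a) its average removes $\mathbf h$ and the term in parentheses. Hence $e_d=O(\gamma+\delta e_c)$.

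Next, (5b) and (14) give, uniformly over $(\mathbf E'_t)\in\mathcal E$,
$$\sum_t\operatorname{Tr}(\mathbf E'_t\mathbf S_t)=2\sum_t\langle\mathbf c-\tilde{\mathbf c},\mathbf E'_t\mathbf d_t\rangle+O(\varepsilon e_d).\tag{15}$$
The left side is at most $\gamma$, because $\mathbf E'_t\preceq\mathbf I$. For $\mathbf E'_t=\mathbf E_t$ it equals $(1+O(\varepsilon))\gamma$, by (13) and the last equation in (11). Thus $\gamma=O(\delta e_c+\varepsilon e_d)$, and so
$$\gamma+e_d=O(\delta e_c)=O(\varepsilon\delta).\tag{16}$$

Now (14) gives $\operatorname{avg}\Delta\mathbf U_t=O(\varepsilon e_c)$. Averaging (5a) and (4) yields
$$(\mathbf I-\Pi)\Delta\mathbf c=O(\varepsilon e_c),\qquad\mathbf Z\Delta\mathbf s^*=\Delta\mathbf c+O(\varepsilon e_c).\tag{17}$$
This proves (c). Subtracting the two instances of (15) and using (16) and (17), we also obtain
$$\langle\mathbf c-\tilde{\mathbf c},\ \mathbf z'-\mathbf z\rangle\le C\varepsilon\delta e_c\qquad\text{for all }\mathbf z'\in\mathcal D.\tag{18}$$

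*Step 3: the uncoupled relaxation.* Apply Step 1 to one snapshot at a time. Then $\mathcal K=\{\mathbf 0\}$ and $\mathbf H\succ\mathbf 0$, so every minimizer has $\mathbf S=\mathbf 0$. The midpoint of two distinct minimizers would have $\mathbf S\ne\mathbf 0$. The minimizer $\hat{\mathbf u}_t$ is therefore unique.

For $\mathbf u$ in a ball of radius $O(\varepsilon)$ containing all the states considered, let $g(\mathbf u)$ be the unique solution of the real-linear equation
$$\mathbf g=\mathbf u+2F^\dagger(\mathbf g-\mathbf u^\circ)\,\mathbf u.$$
Then $g(\mathbf u)=O(\varepsilon)$, and implicit differentiation shows that its derivative is $\mathbf I+O(\varepsilon)$. Define
$$\Psi(\mathbf u):=\Pi g(\mathbf u)+(\mathbf I-\Pi)\big(\mathbf u-F(\mathbf u\mathbf u^H)\big).$$
We have $\Psi(\mathbf 0)=\mathbf 0$, and $\Psi$ minus the identity is $O(\varepsilon)$-Lipschitz on the ball. By (11) and (5a),
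$$\Psi(\hat{\mathbf u}_t)=\boldsymbol\psi_t:=\Pi\mathbf u^\circ+(\mathbf I-\Pi)\big(\mathbf u_t-F(\mathbf u_t\mathbf u_t^H)\big).$$
So $\hat{\mathbf u}_t=\Pi\mathbf u^\circ+(\mathbf I-\Pi)\mathbf u_t+O(\varepsilon^2)$, which gives (7). The $\boldsymbol\psi_t$ differ from each other by $O(\delta)$, hence so do the $\hat{\mathbf u}_t$. Consequently,
$$\Psi(\hat{\mathbf c})=\operatorname{avg}\boldsymbol\psi_t+O(\varepsilon\delta).\tag{19}$$

*Step 4: location of the coupled minimizer.* By (13) and (16),
$$\bar{\mathbf g}=\bar{\mathbf H}\tilde{\mathbf c}+\operatorname{avg}(\mathbf H_t\tilde{\mathbf d}_t)=\bar{\mathbf H}\tilde{\mathbf c}-\operatorname{avg}(\mathbf E_t\mathbf d_t)+O(\varepsilon\delta).$$
Insert (12) and subtract the equation defining $g(\tilde{\mathbf c})$. This gives
$$\bar{\mathbf g}=g(\tilde{\mathbf c})-\operatorname{avg}(\mathbf E_t\mathbf d_t)+O(\varepsilon\delta).$$
By (11), it follows that $\Pi g(\tilde{\mathbf c})=\Pi\mathbf u^\circ+\mathbf z+O(\varepsilon\delta)$.

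For the other component, (16) gives $\operatorname{avg}\tilde{\mathbf U}_t=\tilde{\mathbf c}\tilde{\mathbf c}^H+O(\varepsilon\delta)$. Averaging (5a) then shows that $(\mathbf I-\Pi)\Psi(\tilde{\mathbf c})=(\mathbf I-\Pi)\operatorname{avg}\boldsymbol\psi_t+O(\varepsilon\delta)$.

Together with (19), these give $\Psi(\tilde{\mathbf c})-\Psi(\hat{\mathbf c})=\mathbf z+O(\varepsilon\delta)$. Since $\mathbf z=O(\delta)$,
$$\tilde{\mathbf c}=\hat{\mathbf c}+\mathbf z+O(\varepsilon\delta).\tag{20}$$
This proves (a), and also $e_c\ge\operatorname{dist}(\mathbf c,\hat{\mathbf c}+\mathcal D)-C\varepsilon\delta$.

*Step 5: error and exactness.* Substituting (20) into (18) gives, for some constant $C'$,
$$e_c^2\le\langle\mathbf c-\tilde{\mathbf c},\ \mathbf c-\hat{\mathbf c}-\mathbf z'\rangle+C'\varepsilon\delta e_c\qquad\text{for all }\mathbf z'\in\mathcal D.$$
Cauchy–Schwarz and minimization over $\mathbf z'$ complete (b).

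Finally, suppose that $\mathcal D$ contains the ball of radius $r$ about $\Pi(\mathbf c-\hat{\mathbf c})$, and that $\mathbf w:=\Pi(\mathbf c-\tilde{\mathbf c})\ne\mathbf 0$. In (18), take
$$\mathbf z'=\Pi(\mathbf c-\hat{\mathbf c})+r\mathbf w/\|\mathbf w\|.$$
By (20), $\mathbf z=\Pi(\tilde{\mathbf c}-\hat{\mathbf c})+O(\varepsilon\delta)$, and by (17), $e_c\le2\|\mathbf w\|$. Therefore
$$\|\mathbf w\|^2+r\|\mathbf w\|\le C''\varepsilon\delta\|\mathbf w\|,$$
which is impossible for $r\ge C''\varepsilon\delta$. So $\mathbf w=\mathbf 0$. Then (17) and (16) give $e_c=e_d=\gamma=0$, and the minimizer is the truth. ∎

**Proof of Corollary 1.** Here constants may also depend on the given family of states. Both $\varepsilon$ and $\delta$ are $O(\lambda)$. By (7), $\mathbf c-\hat{\mathbf c}=\lambda\Pi\mathbf c^0+O(\lambda^2)$. By (6), the support functions of $\mathcal D$ and $\lambda\beta\mathcal D^0$ differ by $O(\lambda^2)$ on unit vectors.

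Theorem 1(b) now gives the limiting error, which is positive if $\beta<\beta^\star$. If $\beta>\beta^\star$, convexity gives
$$\beta\mathcal D^0\supseteq\Pi\mathbf c^0+(\beta-\beta^\star)\mathcal D^0.$$
Since $\sigma>0$, comparing support functions shows that $\mathcal D$ contains a ball about $\Pi(\mathbf c-\hat{\mathbf c})$ with radius of order $\lambda$. This exceeds $C\varepsilon\delta$ for small $\lambda$. ∎

**Proof of Corollary 2.** Slater's condition and Step 3, including (19), hold with constants independent of $T$. If the truth is a minimizer, then $\|\bar{\mathbf g}\|\le\varepsilon\operatorname{Tr}\bar{\mathbf H}$, and (12) bounds $\operatorname{Tr}\bar{\mathbf H}$ independently of $T$.

Hence $\bar{\mathbf g}=\bar{\mathbf H}\mathbf c+O(\delta)$, and $\bar{\mathbf g}=g(\mathbf c)+O(\delta)$ as in Step 4. Since $\Pi\bar{\mathbf g}=\Pi\mathbf u^\circ$, we get $\Psi(\mathbf c)=\operatorname{avg}\boldsymbol\psi_t+O(\delta)$. Comparison with (19) gives $\mathbf c-\hat{\mathbf c}=O(\delta)$, uniformly in $T$. ∎

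**Proof of Theorem 2.** Let $W^t_{mn}$ denote the entries of $\mathbf V_t$, let $y_{mn}$ be the line admittances, and let $\omega_{mn}$ be the weights. In each snapshot, the injections and the cost are
$$s_m=\sum_{n\sim m}y_{mn}^*(W_{mm}-W_{mn}),\qquad\sum_{(m,n)}\omega_{mn}(W_{mm}+W_{nn}-2\operatorname{Re}W_{mn}).$$
A Hermitian matrix specified on the diagonal and on the edges of a tree has a positive semidefinite completion whenever its $2\times2$ edge blocks are positive semidefinite [12].

(a) Start from the truth. In every snapshot, subtract $j\tau/|y_{n_{i-1}n_i}|$ from $W^t_{n_{i-1}n_i}$ for each $i$, and change the conjugate entry accordingly. These entries have positive imaginary parts, so their moduli decrease for small $\tau>0$. A positive semidefinite completion therefore exists.

The diagonal and the cost are unchanged. Since the admittances on the path have a common phase, the injection changes cancel at its interior buses. At the endpoints, they are nonzero and independent of $t$. This is a second feasible point with the same cost as the truth and different loads.

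(b) Necessity follows from (a) applied to a single line. For sufficiency, let $\Delta^t_{mn}$ be the entries of a feasible point minus those of the truth. Constants may depend on the states and the backbone weights, but not on the leaf weights.

If the leaf $m$ is attached to $o$, its data force $\Delta^t_{mm}=\Delta^t_{mo}=0$. Semidefiniteness then gives $\Delta^t_{oo}\ge0$. Put $\mu:=\sum_{t,o}\Delta^t_{oo}$.

Apply the coupling equations bus by bus, from the ends of the backbone toward the substation. On every backbone line they give
$$\Delta^t_{mn}=\zeta_{mn}+O(\mu),\qquad\zeta_{mn}:=\Delta^1_{mn}.$$
Testing the edge block against the vector $(1/V_{m,t}^*,-1/V_{n,t}^*)$ gives $\operatorname{Re}(e^{-j\theta^t_{mn}}\Delta^t_{mn})\le C\mu$. By the angle condition, $1$ is a nonnegative combination of the numbers $e^{-j\theta^t_{mn}}$. Hence $\operatorname{Re}\zeta_{mn}\le C\mu$.

If all leaf weights are at least $\omega$, the cost thus exceeds that of the truth by at least $(\omega-C)\mu$. For $\omega>C$, every minimizer has $\mu=0$.

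Now $|V_{m,t}V_{n,t}^*+\zeta_{mn}|\le|V_{m,t}V_{n,t}^*|$ for all $t$. If $\zeta_{mn}\ne0$, this forces $\operatorname{Re}(e^{-j\theta^t_{mn}}\zeta_{mn})<0$ for all $t$, and so $\operatorname{Re}\zeta_{mn}<0$. Every nonzero $\zeta_{mn}$ therefore raises the cost, and at a minimizer they all vanish.

All edge blocks now equal the true rank-one blocks. The Gram vectors of adjacent buses are then parallel, so the completion is unique. ∎

**Proof of Theorem 3.** By Lemma 2, $\sigma\le\sqrt N$, so $\rho$ is small when $c_0$ is. Also $\mathbf u_t=O(\rho)$ and $\delta=O(\rho)$.

(a) The feasible set of (10) is compact and contains $\boldsymbol\xi\boldsymbol\xi^\top$. Write a minimizer as $\mathbf X=\mathbb E[\tilde{\boldsymbol\xi}\tilde{\boldsymbol\xi}^\top]$ for a random vector $\tilde{\boldsymbol\xi}=(1,\tilde{\mathbf a},\tilde{\mathbf b})$. This is possible because $\mathbf X\succeq\mathbf 0$ and $X_{11}=1$.

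Below, $O(\cdot)$ bounds on random quantities refer to root-mean-square norms. Let $e_c$ and $e_d$ be these norms for $\Delta\mathbf c$ and $(\Delta\mathbf d_t)_t$. By optimality, $\mathbf r:=\mathbf A(\tilde{\boldsymbol\xi}-\boldsymbol\xi)=O(\eta)$.

Testing the $2\times2$ constraint against $(-a_j,1)$ gives
$$\tilde b_{ij}-a_ia_j=(\tilde a_i-a_i)a_j+n_{ij},\qquad\mathbb E\,n_{ij}^2\le\rho^2\,\mathbb E(\tilde a_j-a_j)^2.\tag{21}$$
For non-local pairs, which do not enter (2), define $\tilde b_{ij}:=\tilde a_ia_j+a_i\tilde a_j-a_ia_j$. Then (21) holds for all ordered pairs.

Form $\tilde{\mathbf U}_t$ from $\mathbf u_t\mathbf u_t^H$ by replacing each product $a_ia_j$ with $\tilde b_{ij}$. Apply (21), taking $j$ to be the coordinate of $\mathbf d$ in each mixed product. This gives
$$\Delta\mathbf U_t=\mathbf P+\Delta\mathbf c\,\mathbf d_t^H+\mathbf d_t\Delta\mathbf c^H+O(\rho e_d),\tag{22}$$
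where $\mathbf P=O(\rho e_c)$ is independent of $t$.

Both $\|\mathbf r\|_2$ and the size of the violation of (5), minimized over $\mathbf h\in\mathcal B$, are seminorms in $(\Delta\mathbf u_t,\Delta\mathbf U_t)_t$. By Lemma 1 they have the same kernel, so they are equivalent. Thus each realization satisfies (5) up to $C\|\mathbf r\|_2$, uniformly over $(\mathbf E_t)\in\mathcal E$.

Subtracting from (5a) its average gives $e_d=O(\delta e_c+\rho e_d+\eta)$. Absorbing the term $\rho e_d$, and then using the average itself, we get
$$e_d=O(\delta e_c+\eta),\qquad(\mathbf I-\Pi)\Delta\mathbf c=O(\rho e_c+\eta).\tag{23}$$

By the definition of $\sigma$, each realization satisfies
$$\sigma\delta\,\|\Pi\Delta\mathbf c\|\le\max_{(\mathbf E_t)\in\mathcal E}\operatorname{avg}\langle\Pi\Delta\mathbf c,\mathbf E_t\mathbf d_t\rangle.$$
Insert (22) into (5b), where $\mathbf P$ cancels. With (23), the right side above is $O(\eta+\rho\delta e_c)$. Adding the second bound in (23) gives
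$$\sigma\delta e_c\le C(\eta+\rho\delta e_c).$$
For $c_0\le1/(2C)$, it follows that $e_c+e_d=O(\eta/(\sigma\delta))$.

The estimate is $\mathbb E\,\tilde{\mathbf a}$, so it obeys the same bound. If $\eta=0$, then $\tilde{\mathbf a}=\mathbf a$ almost surely, and (21) gives $\tilde{\mathbf b}=\mathbf b$.

(b) For a tangent vector $(\Delta\mathbf u_t)$, put $\Delta\mathbf U_t:=\Delta\mathbf u_t\mathbf u_t^H+\mathbf u_t\Delta\mathbf u_t^H$. This also has the form (22). The argument of (a), with $\mathbf r$ the image of the tangent vector under the Jacobian, gives the lower bound.

For the upper bound, choose a unit $\mathbf h\in\mathcal B$ with $\max_{\mathbf z\in\mathcal D}\langle\mathbf h,\mathbf z\rangle=\sigma\delta$. Solve the linear equations (5a) for a tangent vector, which is possible for small $\rho$. The solution has $\Delta\mathbf c=\mathbf h+O(\rho)$ and $\Delta\mathbf d_t=O(\delta)$.

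If $(\mathbf E_t)\in\mathcal K$ has all operator norms at most $1$, then both it and its negative lie in $\mathcal E$. Hence (22) gives
$$\Big|\sum_t\operatorname{Tr}(\mathbf E_t\Delta\mathbf U_t)\Big|\le2T\sigma\delta+O(\rho\delta)=O(\sigma\delta).$$
By the equivalence of seminorms, this tangent vector has an image of norm $O(\sigma\delta)$, while its own norm is of order one. ∎

## References

[1] S. Bhela, V. Kekatos, and S. Veeramachaneni, "Enhancing observability in distribution grids using smart meter data," arXiv:1612.06669, 2016.

[2] S. Bhela, V. Kekatos, and S. Veeramachaneni, "Smart inverter grid probing for learning loads: Part I – Identifiability analysis," arXiv:1806.08834, 2018.

[3] S. Bhela, V. Kekatos, and S. Veeramachaneni, "Smart inverter grid probing for learning loads: Part II – Probing injection design," arXiv:1806.08836, 2018.

[4] R. Madani, J. Lavaei, and R. Baldick, "Convexification of power flow problem over arbitrary networks," in *Proc. IEEE Conf. on Decision and Control*, 2015.

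[5] R. Madani, M. Ashraphijuo, J. Lavaei, and R. Baldick, "Power system state estimation with a limited number of measurements," in *Proc. IEEE Conf. on Decision and Control*, 2016.

[6] Y. Zhang, R. Madani, and J. Lavaei, "Conic relaxations for power system state estimation with line measurements," arXiv:1704.00133, 2017.

[7] D. Cifuentes, S. Agarwal, P. A. Parrilo, and R. R. Thomas, "On the local stability of semidefinite relaxations," arXiv:1710.04287, 2017.

[8] L. Gan, N. Li, U. Topcu, and S. H. Low, "Exact convex relaxation of optimal power flow in radial networks," *IEEE Trans. Autom. Control*, vol. 60, no. 1, 2015.

[9] J. B. Lasserre, "Global optimization with polynomials and the problem of moments," *SIAM J. Optim.*, vol. 11, no. 3, 2001.

[10] D. K. Molzahn and I. A. Hiskens, "Sparsity-exploiting moment-based relaxations of the optimal power flow problem," *IEEE Trans. Power Syst.*, vol. 30, no. 6, 2015.

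[11] B. Barak and D. Steurer, "Sum-of-squares proofs and the quest toward optimal algorithms," in *Proc. Int. Congress of Mathematicians*, 2014.

[12] R. Grone, C. R. Johnson, E. M. Sá, and H. Wolkowicz, "Positive definite completions of partial Hermitian matrices," *Linear Algebra Appl.*, vol. 58, 1984.
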